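\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\iLP}{\mathsf{iLP}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\iJ}{\mathsf{iJT4}}
\newcommand{\iJCS}{\iJ_{\CS}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\LCS}{\Lg_{\CS}}
\newcommand{\As}{\mathsf{As}}
\newcommand{\bang}{{!}}
\newcommand{\imps}{\twoheadrightarrow}
\newcommand{\code}[1]{\ulcorner #1 \urcorner}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Step}{\mathsf{Step}}
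\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\Next}{\mathsf{Next}}

\begin{document}

\title{Admissible Rules\\of Intuitionistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that unifiability and admissibility of rules are undecidable for iJT4 and for the Logic of Proofs, with any schematic and axiomatically appropriate constant specification. One propositional variable suffices. For iJT4 with the total constant specification, admissibility becomes decidable if no variable occurs inside a justification assertion.
\end{abstract}

\section{Introduction}

In a justification logic, the formula $t:A$ states that the term $t$ is a reason for~$A$. This is a statement about the formula $A$ itself: a reason for $A$ need not be a reason for an equivalent formula. The first such logic was Artemov's Logic of Proofs $\LP$~\cite{Art01}.

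Admissible rules, i.e., rules under which the theorems of a system are closed, play a central role in the intuitionistic version $\iLP$ of $\LP$. This logic goes back to Artemov and Iemhoff~\cite{ArtIem07} and Dashkov~\cite{Das11}, and it has axioms that internalize admissible rules of Heyting arithmetic. The construction relies on a good description of the admissible rules of intuitionistic propositional logic $\IPC$. They form a decidable set~\cite{Ryb97}, and Visser's rules are a basis for them~\cite{Iem01}.

Marti and Studer~\cite{MarStu16} dropped these axioms and showed that the resulting logic $\iJ$ is complete for basic modular models. This raises the question of which rules $\iJ$ itself admits, and whether they can be described as effectively as those of $\IPC$. A special case is unifiability: does a given formula have a provable substitution instance? For $\IPC$, $\mathsf{iS4}$, and $\mathsf{S4}$ this case is easy, as it is enough to substitute $\top$ and $\bot$.

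To our knowledge, neither problem has been studied for $\iJ$ or for $\LP$. V.~Krupski~\cite{Kru01} uses syntactic unification to axiomatize single-conclusion proofs, and he uses the resulting logic to specify inference rules of arithmetic. This concerns syntactic identity of instances, whereas we ask for their provability. The closest results are in modal logic. Wolter and Zakharyaschev~\cite{WolZak08} proved that unifiability is undecidable for $\mathsf{K}$ and $\mathsf{K4}$ with the universal modality, and Pawlowski~\cite{Paw26} recently did so for $\mathsf{K}$. For $\mathsf{S4}$, the modal counterpart of $\LP$, even admissibility is decidable~\cite{Ryb97}.

Our main result, Theorem~\ref{t:main}, is that unifiability and admissibility are undecidable for $\iJ$, for $\LP$, and over every propositional base in between, provided that the constant specification is schematic and axiomatically appropriate. This holds for formulas with one atomic proposition and no justification variable. With the total constant specification, $\iJ$ and $\LP$ are therefore decidable logics whose admissible rules have no recursively enumerable basis. From~\cite{WolZak08} we take the idea that a unifier should record a halting run of a counter machine. Our encoding is different: it uses only models with a single world, and it relies on the fact that application and $\bang$ treat formulas syntactically.

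We also locate the source of the undecidability. If no variable occurs in the subformulas $t:A$ of a rule, then its admissibility in $\iJ$ is equivalent to the admissibility of a rule with parameters in $\IPC$ (Theorem~\ref{t:ground}). For the total constant specification, this yields a decision procedure.

\section{Justification Logics and Their Rules}

In this section, we recall the logic $\iJCS$ from~\cite{MarStu16} and define the two decision problems. Similarly to Pischke~\cite{Pis20}, we let the propositional base vary.

\begin{definition}[Terms and Formulas]
Terms and formulas are given by
\[
t ::= c \mid x \mid t\cdot t \mid t+t \mid \bang t
\qquad
A ::= p \mid \bot \mid A\land A \mid A\lor A \mid A\to A \mid t:A
\]
where $c$ is a constant, $x$ a justification variable, and $p$ an atomic proposition. A formula $t:A$ is called a (justification) \emph{assertion}, and $A$ counts as one of its subformulas. We write $\As(B)$ for the set of assertions that are subformulas of~$B$. A term or formula is \emph{ground} if it contains no justification variable and no atomic proposition.
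\end{definition}

We set $\top := \bot\to\bot$. The empty conjunction is $\top$ and the empty disjunction is $\bot$. Application associates to the left. A \emph{substitution} replaces atomic propositions by formulas and justification variables by terms. It acts everywhere in a formula, also inside assertions.

\begin{definition}[Logics]\label{d:logic}
A \emph{base} is a substitution-closed set of instances of classical tautologies from which all instances of theorems of $\IPC$ follow by modus ponens. The axioms of a \emph{logic} $\Lg$ are the members of a base together with
\begin{enumerate}
\item $s:(A\to B)\to(t:A\to (s\cdot t):B)$;
\item $s:A\to (s+t):A$ and $t:A\to (s+t):A$;
\item $t:A\to A$;
\item $t:A\to\bang t:t:A$.
\end{enumerate}
We obtain $\iJ$ and $\LP$ if the base is given by finitely many schemes that axiomatize intuitionistic and classical propositional logic, respectively.

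A \emph{constant specification} $\CS$ is a set of pairs $(c,A)$ of a constant and an axiom. It is
\begin{itemize}
\item \emph{axiomatically appropriate} if every axiom occurs in one of its pairs;
\item \emph{schematic} if $(c,A)\in\CS$ implies $(c,\sigma A)\in\CS$ for all substitutions $\sigma$;
\item \emph{total} if it contains all such pairs.
\end{itemize}
The theorems of $\LCS$ are the formulas that follow by modus ponens from the axioms and the formulas $c:A$ with $(c,A)\in\CS$.
\end{definition}

We write $\vdash$ for derivability in $\LCS$ and use the deduction theorem without mention. The total constant specification is schematic and axiomatically appropriate. If $\CS$ is schematic, then the theorems of $\LCS$ are closed under substitution.

\begin{definition}[Unifiability and Admissibility]
A formula $A$ is \emph{unifiable} if $\vdash\sigma A$ for some substitution $\sigma$. A rule $A/B$ is \emph{admissible} if for all substitutions $\sigma$,
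\[
\vdash\sigma A \quad\Longrightarrow\quad \vdash\sigma B.
\]
A set of admissible rules is a \emph{basis} if for every admissible rule $A/B$, one can derive $B$ from $A$ and theorems by modus ponens and substitution instances of rules in the set.
\end{definition}

We need the following form of Artemov's internalization property~\cite{Art01}.

\begin{lemma}[Uniform Internalization]\label{l:int}
Let $\CS$ be schematic and axiomatically appropriate. For theorems $A_1,\dots,A_n$ there is a ground term $t$ with $\vdash t:\sigma A_i$ for all $i$ and all substitutions $\sigma$.
\end{lemma}
\begin{proof}
Induction on a derivation of $A_i$ gives a ground term $t_i$ with $\vdash t_i:A_i$. We use a constant for an axiom, $\bang c$ for a formula $c:A$ with $(c,A)\in\CS$, and application for modus ponens. Let $t$ be the sum of the $t_i$. Then $\vdash t:A_i$, and $\sigma(t:A_i)$ is $t:\sigma A_i$.
\end{proof}

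\section{Generated Models}

We now associate a model with every set of assertions. The construction combines least evidence functions~\cite{Kuz00,Kru06} with the truth definition of Mkrtychev's pre-models~\cite{Mkr97}. In this section, $\Lg$ and $\CS$ are arbitrary. For sets of formulas $\mathcal{A}$ and $\mathcal{B}$, we set
\[
\mathcal{A}\cdot\mathcal{B} := \{C \mid B\to C\in\mathcal{A}\text{ for some }B\in\mathcal{B}\}.
\]

\begin{definition}[Generated Evidence]
Let $X$ be a set of assertions and let $X(t):=\{A\mid t:A\in X\}$. We define
\begin{align*}
E_X(x) &:= X(x),\\
E_X(c) &:= X(c)\cup\{A\mid (c,A)\in\CS\},\\
E_X(s\cdot t) &:= X(s\cdot t)\cup \bigl(E_X(s)\cdot E_X(t)\bigr),\\
E_X(s+t) &:= X(s+t)\cup E_X(s)\cup E_X(t),\\
E_X(\bang t) &:= X(\bang t)\cup\{t:A\mid A\in E_X(t)\}.
\end{align*}
\end{definition}

\begin{lemma}\label{l:ev}
Let $X$ and $Y$ be sets of assertions and let $t$ be a term.
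\begin{itemize}
\item[(i)] If $A\in E_X(t)$, then $X\vdash t:A$.
\item[(ii)] If $Y(s)\subseteq E_X(s)$ for all terms $s$, then $E_Y(t)\subseteq E_X(t)$.
\item[(iii)] If $X(s)=\varnothing$ for all subterms $s$ of $t$, then $E_X(t)$ consists of theorems.
\end{itemize}
\end{lemma}
\begin{proof}
Claims (i) and (ii) follow by induction on $t$. In (iii) we have $E_X(t)=E_\varnothing(t)$, so we can use (i) and the axiom $t:A\to A$.
\end{proof}

\begin{definition}[Generated Model]
We define $\M_X\vDash A$ by induction on $A$. Atomic propositions and $\bot$ are false, the connectives are evaluated classically, and
\[
\M_X\vDash t:A \quad\Longleftrightarrow\quad A\in E_X(t)\text{ and }\M_X\vDash A.
\]
\end{definition}

In the terminology of~\cite{MarStu16}, this is truth in the basic modular model with one world in which $t^*$ consists of the true members of $E_X(t)$.

\begin{lemma}[Soundness]\label{l:sound}
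If $\vdash A$, then $\M_X\vDash A$ for every set of assertions~$X$.
\end{lemma}
\begin{proof}
The members of the base are true because they are instances of tautologies. If $s:(A\to B)$ and $t:A$ are true, then $B$ is true and belongs to $E_X(s\cdot t)$, so $(s\cdot t):B$ is true. The axioms for $+$ are treated in the same way. If $t:A$ is true, then $A$ is true. Moreover, $t:A\in E_X(\bang t)$, so $\bang t:t:A$ is true. Hence all axioms are true, and therefore so is $c:A$ for $(c,A)\in\CS$. Modus ponens preserves truth.
\end{proof}

\begin{lemma}[Locality]\label{l:local}
Let $X$ be a set of assertions, let $F$ be a formula, and let
\[
Y:=\{t:A\in\As(F)\mid A\in E_X(t)\}.
\]
Then $E_Y(t)\subseteq E_X(t)$ for all $t$, and $\M_Y\vDash F$ iff $\M_X\vDash F$.
\end{lemma}
\begin{proof}
The inclusion holds by Lemma~\ref{l:ev}(ii). Thus for $t:A\in\As(F)$, we have $A\in E_Y(t)$ iff $A\in E_X(t)$. By induction, the two models agree on all subformulas of $F$.
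\end{proof}

\section{Rules with Ground Assertions}

In this section, we work in $\iJCS$ for an arbitrary $\CS$ and describe the admissible rules in which all assertions are ground. We may read a formula as a propositional formula whose atoms are atomic propositions and assertions. We write $\vdash_\IPC$ for intuitionistic derivability under this reading.

\begin{definition}
A set $\Gamma$ of assertions is \emph{closed} if it is finite and $\As(\alpha)\subseteq\Gamma$ for all $\alpha\in\Gamma$. For such a set, $\Theta_\Gamma$ is the conjunction of
\begin{itemize}
\item all formulas $t:C\to C$ with $t:C\in\Gamma$;
\item all formulas $\bigwedge X\to t:C$ with $X\subseteq\Gamma$, $t:C\in\Gamma$, and $C\in E_X(t)$.
\end{itemize}
\end{definition}

By Lemma~\ref{l:ev}(i) we have $\vdash\Theta_\Gamma$. The map in the next lemma plays the role of a projective unifier in the sense of Ghilardi~\cite{Ghi99}.

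\begin{lemma}[Projection]\label{l:proj}
Let $\Gamma\subseteq\Delta$ be closed sets. There is a map $\theta$ on formulas that fixes $\bot$ and the atomic propositions, commutes with the connectives, and satisfies:
\begin{itemize}
\item[(i)] if $\vdash A$, then $\vdash_\IPC\theta A$;
\item[(ii)] if $\As(A)\subseteq\Gamma$, then $\Theta_\Gamma\vdash_\IPC\theta A\leftrightarrow A$;
\item[(iii)] if $\As(A)\subseteq\Delta$, then $\Theta_\Delta\vdash_\IPC\theta A\leftrightarrow A$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\alpha^\flat:=\alpha$ for $\alpha\in\Gamma$ and $\alpha^\flat:=\alpha\land\Theta_\Delta$ for $\alpha\in\Delta\setminus\Gamma$. For an arbitrary assertion $t:C$, we set
\[
\varepsilon(t:C):=\bigvee_{\substack{X\subseteq\Delta\\ C\in E_X(t)}}\ \bigwedge_{\alpha\in X}\alpha^\flat
\qquad\text{and}\qquad
\theta(t:C):=\varepsilon(t:C)\land\theta C.
\]

(i) The map $\theta$ is a propositional substitution, so it sends the base to theorems of $\IPC$ and respects modus ponens. If $A\to B\in E_X(s)$ and $A\in E_Y(t)$, then $B\in E_{X\cup Y}(s\cdot t)$. Hence
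\[
\varepsilon(s:(A\to B)),\ \varepsilon(t:A)\ \vdash_\IPC\ \varepsilon((s\cdot t):B),
\]
which gives the image of the application axiom. Every disjunct of $\varepsilon(t:A)$ is a disjunct of $\varepsilon((s+t):A)$, of $\varepsilon((t+s):A)$, and of $\varepsilon(\bang t:t:A)$. This gives the images of the axioms for $+$ and $\bang$. The image of $t:A\to A$ is a conjunction elimination. Finally, let $(c,A)\in\CS$. Then $X=\varnothing$ contributes the disjunct $\top$ to $\varepsilon(c:A)$, and $\vdash_\IPC\theta A$ because $A$ is an axiom.

(ii) Let $\beta\in\Gamma$. The choice $X=\{\beta\}$ shows that $\beta$ implies $\varepsilon(\beta)$. Conversely, consider the disjunct of $\varepsilon(\beta)$ that belongs to a set $X$. If $X\subseteq\Gamma$, then it implies $\beta$ by a conjunct of $\Theta_\Gamma$. Otherwise it implies both $\bigwedge X$ and $\Theta_\Delta$, and hence again $\beta$. So $\Theta_\Gamma\vdash_\IPC\varepsilon(\beta)\leftrightarrow\beta$. Now (ii) follows by induction on~$A$. In the case $A=t:C$, the formula $\theta A$ is equivalent under $\Theta_\Gamma$ to $(t:C)\land C$ and thus to $t:C$.

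(iii) Under $\Theta_\Delta$, each $\alpha^\flat$ is equivalent to $\alpha$. So $\varepsilon(\beta)$ is equivalent to $\beta$ for all $\beta\in\Delta$, and we conclude as in (ii).
\end{proof}

A propositional rule is \emph{admissible in $\IPC$ with parameters $\Gamma$} if it preserves provability under all propositional substitutions that fix the atoms in $\Gamma$. Rybakov~\cite{Ryb92} proved that this property is decidable. By renaming atoms, it is enough to consider substitutions whose values have only atomic propositions and members of $\Gamma$ as atoms.

\begin{theorem}[Rules with Ground Assertions]\label{t:ground}
Assume that all members of $\Gamma:=\As(A)\cup\As(B)$ are ground. Then $A/B$ is admissible in $\iJCS$ iff
\[
\Theta_\Gamma\to A\ \big/\ \Theta_\Gamma\to B
\]
is admissible in $\IPC$ with parameters $\Gamma$.
\end{theorem}
\begin{proof}
Assume that $A/B$ is admissible and that $\vdash_\IPC\Theta_\Gamma\to\tau A$, where $\tau$ is a propositional substitution of the kind just described. Since $\Gamma$ is ground, $\tau$ acts on $A$ and $B$ like a substitution in our sense. We get $\vdash\tau A$ and hence $\vdash\tau B$. Since $\As(\tau B)\subseteq\Gamma$, Lemma~\ref{l:proj} with $\Delta=\Gamma$ yields $\vdash_\IPC\Theta_\Gamma\to\tau B$.

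For the other direction, assume $\vdash\sigma A$. Let $\Delta:=\As(\sigma A)\cup\As(\sigma B)$. Since $\sigma$ fixes the members of $\Gamma$, we have $\Gamma\subseteq\Delta$. Take $\theta$ from Lemma~\ref{l:proj} and define a propositional substitution that fixes $\Gamma$ by $\tau p:=\theta\sigma p$. By (ii), applied to the members of $\Gamma$,
\[
\Theta_\Gamma\vdash_\IPC(\tau A\leftrightarrow\theta\sigma A)\land(\tau B\leftrightarrow\theta\sigma B).
\]
So (i) gives $\vdash_\IPC\Theta_\Gamma\to\tau A$. By admissibility we get $\vdash_\IPC\Theta_\Gamma\to\tau B$, and thus $\Theta_\Gamma\vdash_\IPC\theta\sigma B$. Since $\Theta_\Gamma$ and $\Theta_\Delta$ are theorems, (iii) yields $\vdash\sigma B$.
\end{proof}

\begin{corollary}\label{c:dec}
A rule without assertions is admissible in $\iJCS$ iff it is admissible in $\IPC$. If $\CS$ is total, then provability in $\iJCS$ is decidable, and so is admissibility of rules in which all assertions are ground.
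\end{corollary}
\begin{proof}
The first claim is the case $\Gamma=\varnothing$. Let $\CS$ be total and $X$ be finite. As in~\cite{Mkr97,Kuz00}, we compute by recursion on $t$ a finite set of schemes whose instances form $E_X(t)$. Constants contribute the axiom schemes, the members of $X(t)$ are schemes without metavariables, and application is computed by syntactic unification. Hence $\Theta_\Gamma$ is computable from $\Gamma$. By Lemma~\ref{l:proj}, we have $\vdash A$ iff $\vdash_\IPC\Theta_{\As(A)}\to A$, so provability is decidable. The last claim follows from Theorem~\ref{t:ground} and Rybakov's theorem.
\end{proof}

\section{Encoding Counter Machines}

From now on, $\Lg$ is any logic in the sense of Definition~\ref{d:logic}, and $\CS$ is schematic and axiomatically appropriate. We will define formulas $\Phi_n(p)$ and show that $\Phi_n(p)$ is unifiable whenever a given machine accepts $n$. The converse is proved in the next section.

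\begin{definition}[Machine]
An \emph{action} is one of the following partial maps on $\mathbb{N}$:
\begin{itemize}
\item $\mathsf{inc}$, which adds $1$;
\item $\mathsf{dec}$, which subtracts $1$ from a positive number;
\item $\mathsf{keep}$, the identity;
\item $[m,m']$, which is defined only at $m$ and has the value $m'$.
\end{itemize}
An \emph{instruction} is a quadruple of actions of which the first has the form $[m,m']$ and the fourth is $\mathsf{inc}$. It acts componentwise on \emph{configurations} $\gamma\in\mathbb{N}^4$. A \emph{machine} is a finite set of instructions. It \emph{accepts} $n$ if some sequence of its instructions leads from $(1,n,0,0)$ to a configuration with first component $0$.
\end{definition}

The first component is a control state and the fourth is a clock. The action $[0,0]$ is a zero test, so every two-counter machine can be written in this form. By Minsky's theorem~\cite[Chapter~14]{Min67}, there is a machine whose set of accepted numbers is $\Sigma^0_1$-complete. We fix such a machine $\K$.

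\begin{definition}[Numerals]
Let $\num{0}:=\top$ and $\num{n+1}:=\num{n}\to\top$. For a configuration $\gamma$, we write $\num{\gamma}$ for the quadruple of its numerals. A pair of formulas $(A,A')$ \emph{obeys}
\begin{itemize}
\item $\mathsf{inc}$ if $A'=A\to\top$;
\item $\mathsf{dec}$ if $A=A'\to\top$;
\item $\mathsf{keep}$ if $A=A'$;
\item $[m,m']$ if $A=\num{m}$ and $A'=\num{m'}$.
\end{itemize}
\end{definition}

Numerals are pairwise distinct theorems, and $\top$ is not of the form $A\to\top$. Hence $(\num{n},A')$ obeys an action iff the action is defined at $n$ and $A'$ is the numeral of its value.

For a list $\Lambda=A_1,\dots,A_m$ of formulas, we write $\Lambda\imps C$ for the formula $A_1\to(\dots\to(A_m\to C))$. By Lemma~\ref{l:int}, we fix a ground term $g$ such that $\vdash g:G$ for every formula $G$ of one of the forms
\begin{itemize}
\item[(G1)] $\top\to(A\to\top)$, \ $\top\to(C\to(A\to\top))$, \ $\top\to(C\to(A\to C))$;
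\item[(G2)] $((R\lor Q)\to C)\to(Q\to C)$;
\item[(G3)] $((\bigwedge\Lambda\lor Q)\to C)\to(\Lambda\imps C)$, where $\Lambda$ has length $20$.
\end{itemize}

\begin{definition}[Switches and Registers]
Let $o$ and $e_{j,l}$, for $j\in\{0,1,2\}$ and $1\le l\le 10$, be terms, which we call \emph{switches}. For now they are arbitrary. The index $j$ is always read modulo $3$. The \emph{registers} of \emph{bank} $j$ are the terms $r_{j,l}:=g\cdot e_{j,l}$. For $0\le i\le 4$, we set
\begin{align*}
H&:=o:\top, & v_{j,i}&:=r_{j,2i+1}\cdot\bang o,\\
S_j&:=\{e_{j,l}:\top\mid 1\le l\le 10\}, & b_{j,i}&:=r_{j,2i+2}.
\end{align*}
For a $10$-tuple $Z$ of formulas, $D_j(Z)$ is the list
\[
r_{j,1}:Z_1,\ \dots,\ r_{j,10}:Z_{10}.
\]
The \emph{code} of a $5$-tuple $V=(V_0,\dots,V_4)$ of formulas is
\[
\code{V}:=(H\to V_0,\ V_0\to\top,\ \dots,\ H\to V_4,\ V_4\to\top),
\]
and we write $D_j[V]$ for $D_j(\code{V})$. For a term $s$, we set
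\[
s\langle j\rangle:=s\cdot\bang r_{j,1}\cdots\bang r_{j,10}\cdot\bang r_{j+1,1}\cdots\bang r_{j+1,10}.
\]
\end{definition}

For $\Lambda=D_j(Z),D_{j+1}(Z')$, the axioms for $\bang$ and application give
\begin{equation}\label{e:apply}
s:(\Lambda\imps C),\ \Lambda\ \vdash\ s\langle j\rangle:C.
\end{equation}

The idea is as follows. Banks $j$ and $j+1$ hold two consecutive configurations in the components $1,\dots,4$. Component $0$ holds a formula that lists the remainder of the run. If the switches of bank $j+2$ are on, i.e., if $S_{j+2}$ holds, then this bank justifies all candidates for the next code, and $\bang$ names each of them exactly. This allows us to demand that one of them is listed. We have no control over which further theorems $g$ justifies. For this reason the candidate is checked one step later, when its bank is switched off and each of its registers holds a single formula.

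\begin{definition}[Tests]
For $1\le i\le 4$, the \emph{$(j,i)$-test} of an action is given by
\begin{align*}
\mathsf{inc}&\ \mapsto\ (v_{j+1,i}\cdot v_{j,i}):\top, &
\mathsf{keep}&\ \mapsto\ (b_{j,i}\cdot v_{j+1,i}):\top,\\
\mathsf{dec}&\ \mapsto\ (v_{j,i}\cdot v_{j+1,i}):\top, &
[m,m']&\ \mapsto\ v_{j,i}:\num{m}\,\land\, v_{j+1,i}:\num{m'}.
\end{align*}
For an instruction, we form the conjunction over $i$ of the $(j,i)$-test of its $i$th action. Let $\Step_j$ be the disjunction of these conjunctions over all instructions of $\K$. Further, we set
\begin{align*}
\Code_j&:=\textstyle\bigwedge_{i=0}^{4}\,(b_{j+1,i}\cdot v_{j+1,i}):\top,\\
\Link_j&:=(b_{j+1,0}\cdot(g\cdot v_{j,0})):\top,\\
\Halt_j&:=v_{j+1,1}:\top,\\
\Next_j&:=(g\cdot v_{j,0})\langle j+1\rangle:H,\\
C_j&:=\Code_j\land\Step_j\land\Link_j\land(\Halt_j\lor\Next_j),\\
T_j(p)&:=(p\to p)\land\bigl((H\land\textstyle\bigwedge S_{j+2})\to C_j\bigr).
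\end{align*}
\end{definition}

The only purpose of the conjunct $p\to p$ is to make $F$ a proper subformula of $T_j(F)$.

\begin{definition}
A $5$-tuple $V$ is \emph{regular} if $V_0$ has the form $Q\to H$ and each of $V_1,\dots,V_4$ is $\top$ or has the form $A\to\top$. A pair $(V,V')$ of $5$-tuples is \emph{$j$-correct} if
\begin{itemize}
\item[(i)] there is an instruction of $\K$ such that $(V_i,V'_i)$ obeys its $i$th action for $1\le i\le 4$;
\item[(ii)] $V_0=(R\lor Q)\to H$ and $V'_0=Q\to H$ for some $R$ and $Q$;
\item[(iii)] $V'_1=\top$, or $R=\bigwedge(D_{j+1}[V'],D_{j+2}[V''])$ for some regular $V''$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:flood}
If $V$ is regular, then every member of $D_j[V]$ is derivable from~$S_j$.
\end{lemma}
\begin{proof}
Let $Z=\code{V}$. Each formula $\top\to Z_l$ has one of the forms (G1). So $e_{j,l}:\top$ yields $(g\cdot e_{j,l}):Z_l$.
\end{proof}

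\begin{lemma}[Step Lemma]\label{l:step}
There is a ground term $f$ such that for every choice of switches, every $j$, every $j$-correct pair $(V,V')$, and every formula $F$,
\[
\vdash f:\bigl(D_j[V],D_{j+1}[V']\imps T_j(F)\bigr).
\]
\end{lemma}
\begin{proof}
We first show
\begin{equation}\label{e:step}
\vdash D_j[V],D_{j+1}[V']\imps T_j(F).
\end{equation}
We have to derive $C_j$ from $D_j[V]$, $D_{j+1}[V']$, $H$, and $S_{j+2}$. From $H$ we get $\bang o:H$. So for $0\le i\le4$ we have
\[
v_{j,i}:V_i,\quad b_{j,i}:(V_i\to\top),\quad v_{j+1,i}:V'_i,\quad b_{j+1,i}:(V'_i\to\top).
\]
Application yields $\Code_j$ and, by (i), also $\Step_j$. By (ii) and (G2) we get $(g\cdot v_{j,0}):V'_0$, and hence $\Link_j$. If $V'_1=\top$, we have $\Halt_j$. Otherwise (iii) and (G3) give
\[
(g\cdot v_{j,0}):\bigl(D_{j+1}[V'],D_{j+2}[V'']\imps H\bigr).
\]
By Lemma~\ref{l:flood}, the members of $D_{j+2}[V'']$ follow from $S_{j+2}$. So \eqref{e:apply} yields $\Next_j$, and \eqref{e:step} is shown.

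The formulas in \eqref{e:step} are substitution instances of finitely many of them. Indeed, the shape of such a formula is determined by $j$, by the instruction in~(i), by the alternative in (iii), and, for the second alternative, by which of $V''_1,\dots,V''_4$ are $\top$. For each shape, we take distinct justification variables for the switches and distinct atomic propositions for the formulas that remain unspecified. This gives a $j$-correct pair. Since $g$ is ground, every formula in \eqref{e:step} of that shape is an instance of the resulting theorem. Now Lemma~\ref{l:int} provides~$f$.
\end{proof}

We fix $f$, and only then we fix the switches. Let $c$ be a constant. As switches we take $31$ distinct terms of the form
\[
(\underbrace{\bang\cdots\bang}_{m}c)\cdot c \qquad (m\ge1)
\]
none of which is a subterm of $f$ or $g$.

\begin{definition}[Reduction Formula]
Let $U_j(p):=f\langle j\rangle:T_j(p)$. The formula $\Phi_n(p)$ is the conjunction of
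\begin{gather}
\textstyle\bigl(\bigwedge D_0[p,\num{1},\num{n},\num{0},\num{0}]\land\bigwedge S_1\bigr)\to U_0(p), \tag{$\Phi$1}\label{e:phi1}\\
\bigl((U_0(p)\lor U_1(p)\lor U_2(p))\to H\bigr)\to p. \tag{$\Phi$2}\label{e:phi2}
\end{gather}
\end{definition}

This formula contains no justification variable and no atomic proposition other than $p$. Since $n$ enters only through $\num{n}$, the map $n\mapsto\Phi_n(p)$ is computable, even if $\CS$ is not.

\begin{lemma}[From Runs to Unifiers]\label{l:run}
If $\K$ accepts $n$, then $\vdash\Phi_n(F)$ for some ground formula $F$.
\end{lemma}
\begin{proof}
Let $\gamma^0,\dots,\gamma^m$ be an accepting run from $(1,n,0,0)$. Note that $m\ge1$. By downward recursion on $k$, we define formulas $Q_k$ and regular tuples $V^k:=(Q_k\to H,\num{\gamma^k})$. We set $Q_m:=\bot$, $Q_{m-1}:=\bot\lor Q_m$, and
\[
Q_k:=\textstyle\bigwedge\bigl(D_{k+1}[V^{k+1}],D_{k+2}[V^{k+2}]\bigr)\lor Q_{k+1}
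\qquad(0\le k\le m-2).
\]
Let $F:=Q_0\to H$. For $k<m$, the pair $(V^k,V^{k+1})$ is $k$-correct. So the step lemma and \eqref{e:apply} give
\begin{equation}\label{e:U}
D_k[V^k],\ D_{k+1}[V^{k+1}]\ \vdash\ U_k(F)\qquad(0\le k<m).
\end{equation}
We have $V^0=(F,\num1,\num n,\num0,\num0)$, and the members of $D_1[V^1]$ follow from $S_1$ by Lemma~\ref{l:flood}. Thus the case $k=0$ of \eqref{e:U} proves \eqref{e:phi1} for $F$. By the other cases, every disjunct of $Q_0$ implies $U_0(F)\lor U_1(F)\lor U_2(F)$. This proves \eqref{e:phi2} for~$F$.
\end{proof}

\section{Undecidability}

To extract a run from an arbitrary unifier, we first determine the evidence in the models that are generated by switches and registers.

\begin{definition}[State]
A \emph{state} is a set of assertions each of which has the form $e:\top$ for a switch $e$, or the form $r:A$ for a register $r$ and a theorem~$A$.
\end{definition}

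\begin{lemma}\label{l:state}
Let $X$ be a state.
\begin{itemize}
\item[(i)] All members of $X$ are true in $\M_X$.
\item[(ii)] $E_X(f)$ and $E_X(g)$ consist of theorems.
\item[(iii)] We have $E_X(\bang t)=\{t:A\mid A\in E_X(t)\}$ for all $t$. If $t$ is neither $c$ nor a switch, then $E_X(s\cdot t)=E_X(s)\cdot E_X(t)$. This applies if $t$ begins with~$\bang$, and if $t$ is $v_{j,i}$ or $g\cdot v_{j,0}$.
\item[(iv)] $E_X(e)=X(e)$ for every switch $e$.
\item[(v)] For a register $r=g\cdot e$, the set $E_X(r)$ consists of theorems. If $e:\top\notin X$, then $E_X(r)=X(r)$.
\item[(vi)] If $C\in E_X(s\langle j\rangle)$, then there are tuples $Z$ and $Z'$ with $Z_l\in E_X(r_{j,l})$ and $Z'_l\in E_X(r_{j+1,l})$ for all $l$ such that
\[
\bigl(D_j(Z),D_{j+1}(Z')\imps C\bigr)\in E_X(s).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Claim (i) follows from soundness. No switch, and hence no register, is a subterm of $f$ or $g$. So (ii) follows from Lemma~\ref{l:ev}(iii). Claim (iii) holds because every switch and every register is an application whose right argument is $c$ or a switch. By (iii), the set $E_X(\bang\cdots\bang c)$ contains no implication, which gives (iv). For (v), note that
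\[
E_X(r)=X(r)\cup\bigl(E_X(g)\cdot X(e)\bigr)\quad\text{and}\quad X(e)\subseteq\{\top\}.
\]
Finally, (vi) follows by applying (iii) twenty times.
\end{proof}

\begin{lemma}[From Unifiers to Runs]\label{l:unif}
If $\vdash\Phi_n(F)$ for some formula $F$, then $\K$ accepts $n$.
\end{lemma}
\begin{proof}
Assume that $\vdash\Phi_n(F)$ and that $\K$ does not accept $n$. Roman numerals refer to Lemma~\ref{l:state}, and we use soundness without mention.

For every $k\ge0$, we construct a tuple $V^k=(N_k,\num{\gamma^k})$ and a $10$-tuple $Z^{k+1}$ of theorems such that
\begin{itemize}
\item[($\mathrm{a}_k$)] $\gamma^k$ is reachable from $(1,n,0,0)$ in $k$ steps, and $\vdash F\to N_k$;
\item[($\mathrm{b}_k$)] $\vdash D_k[V^k],D_{k+1}(Z^{k+1})\imps T_k(F)$.
\end{itemize}
In the step from $k$ to $k+1$, we will also show
\begin{itemize}
\item[($\mathrm{c}_k$)] $Z^{k+1}=\code{V^{k+1}}$;
\item[($\mathrm{d}_k$)] the last entry of $Z^{k+2}$ is a subformula of $F$.
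\end{itemize}
This suffices. The fourth component of $\gamma^{k+2}$ is $k+2$. So by ($\mathrm{c}_{k+1}$) and ($\mathrm{d}_k$), the formula $\num{k+2}\to\top$ is a subformula of $F$ for every $k$, which is impossible.

Note that \eqref{e:phi2} gives $\vdash H\to F$. Hence ($\mathrm{a}_k$) implies that all entries of $\code{V^k}$ are theorems.

\medskip
We start with $N_0:=F$ and $\gamma^0:=(1,n,0,0)$. The set $X:=D_0[V^0]\cup S_1$ is a state. By (i) and \eqref{e:phi1}, we have $\M_X\vDash U_0(F)$, so $T_0(F)\in E_X(f\langle0\rangle)$. By~(v), the evidence of each register of bank $0$ is just the corresponding entry of $\code{V^0}$, and the evidence in bank $1$ consists of theorems. Thus (vi) and (ii) give a tuple $Z^1$ of theorems that satisfies ($\mathrm{b}_0$).

\medskip
Now assume ($\mathrm{a}_k$) and ($\mathrm{b}_k$). We proceed in four steps.

\begin{enumerate}
\item \emph{The next configuration.} Consider the state
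\[
X:=D_k[V^k]\cup D_{k+1}(Z^{k+1})\cup S_{k+2}\cup\{H\}.
\]
By (i) and ($\mathrm{b}_k$), we have $\M_X\vDash C_k$. By (iii) and (iv), we have $E_X(\bang o)=\{H\}$. By (v), $E_X(r)$ is the singleton $X(r)$ for each register $r$ of the banks $k$ and $k+1$. In particular,
\[
E_X(v_{k,i})=\{V^k_i\}\quad\text{and}\quad E_X(b_{k,i})=\{V^k_i\to\top\}.
\]
Since $\Code_k$ is true, we have $\top\in E_X(b_{k+1,i})\cdot E_X(v_{k+1,i})$ for each $i$. So $E_X(v_{k+1,i})$ is not empty, which means that $Z^{k+1}_{2i+1}$ has the form $H\to V^{k+1}_i$. This defines $V^{k+1}$. It follows that
\[
E_X(v_{k+1,i})=\{V^{k+1}_i\}\quad\text{and}\quad Z^{k+1}_{2i+2}=V^{k+1}_i\to\top,
\]
so ($\mathrm{c}_k$) holds.

In view of these singletons, the $(k,i)$-test of an action can only be true if $(V^k_i,V^{k+1}_i)$ obeys that action. Since $\Step_k$ is true, we get $V^{k+1}=(N_{k+1},\num{\gamma^{k+1}})$ for some formula $N_{k+1}$ and some successor $\gamma^{k+1}$ of $\gamma^k$. Since $\Link_k$ is true, we have $N_{k+1}\in E_X(g\cdot v_{k,0})$, i.e., $N_k\to N_{k+1}\in E_X(g)$. By (ii) this is a theorem, so ($\mathrm{a}_{k+1}$) holds.

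\item \emph{A model that refutes $F$.} As $\K$ does not accept $n$, we have $V^{k+1}_1\neq\top$. So $\Halt_k$ is false in $\M_X$, and $\Next_k$ is true. By (vi) and (v), there is a tuple $Z^{k+2}$ of theorems such that the list
\[
W:=D_{k+1}(Z^{k+1}),D_{k+2}(Z^{k+2})
\]
satisfies $(W\imps H)\in E_X(g\cdot v_{k,0})$. By (iii) and (ii), we get
\[
\vdash N_k\to(W\imps H).
\]
Regarded as a set, $W$ is a state in which no switch is on. In $\M_W$, all members of $W$ are true by (i), and $H$ is false by (iv). Hence $N_k$ is false, and ($\mathrm{a}_k$) yields $\M_W\nvDash F$.

\item \emph{The next test.} Let
\[
Y:=\{t:A\in\As(F)\mid A\in E_W(t)\}.
\]
By the locality lemma, $\M_Y\nvDash F$. Since \eqref{e:phi2} for $F$ is true in $\M_Y$, there is a $j$ with $\M_Y\vDash U_j(F)$. Thus
\begin{equation}\label{e:Y}
T_j(F)\in E_Y(f\langle j\rangle)\subseteq E_W(f\langle j\rangle).
\end{equation}
By (vi), the registers of the banks $j$ and $j+1$ have non-empty evidence under $E_W$. By (v), those of bank $k$ do not. So $j\equiv k+1 \pmod 3$. Now (vi) and (v) give $(W\imps T_{k+1}(F))\in E_W(f)$. By (ii) and ($\mathrm{c}_k$), we obtain ($\mathrm{b}_{k+1}$).

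\item \emph{The clock occurs in $F$.} Let $r:=r_{k+2,10}$ and $A:=Z^{k+2}_{10}$. The term $f\langle k+1\rangle$ has the form $s\cdot\bang r$. The assertion $U_{k+1}(F)$ has $F$ as a proper subformula, so it does not belong to $Y$. Hence \eqref{e:Y} implies
\[
T_{k+1}(F)\in E_Y(s)\cdot E_Y(\bang r).
\]
In particular, $E_Y(\bang r)$ is not empty. It is contained in $E_W(\bang r)=\{r:A\}$. Therefore $\bang r:r:A\in Y$ or $A\in E_Y(r)$. In the second case we have $r:A\in Y$, because
\[
E_Y(e_{k+2,10})\subseteq E_W(e_{k+2,10})=\varnothing.
\]
In both cases $A$ is a subformula of $F$, which is ($\mathrm{d}_k$).
\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Undecidability]\label{t:main}
Let $\Lg$ be $\iJ$, $\LP$, or any other logic in the sense of Definition~\ref{d:logic}. Let $\CS$ be schematic and axiomatically appropriate.
\begin{enumerate}
\item Unifiability in $\LCS$ is $\Sigma^0_1$-hard, already for formulas with one atomic proposition and no justification variable.
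\item Admissibility in $\LCS$ is $\Pi^0_1$-hard, already for rules $A/\bot$ with such a formula $A$.
\item Admissibility in $\LCS$ is also $\Pi^0_1$-hard for rules with a unifiable premise.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:run} and~\ref{l:unif}, the formula $\Phi_n(p)$ is unifiable iff $\K$ accepts~$n$. This gives the first claim. By soundness, $\LCS$ is consistent. So $\Phi_n(p)/\bot$ is admissible iff $\K$ does not accept $n$, which gives the second claim.

For the third claim, consider the rule
\[
x:\Phi_n(p)\ \lor\ y:q\ \ \big/\ \ q.
\]
Its premise is unifiable: replace $q$ by $\top$ and use Lemma~\ref{l:int} to find a term for~$y$. If $\K$ accepts $n$, then $\vdash s:\Phi_n(F)$ for some $s$ and $F$, and replacing $q$ by $\bot$ shows that the rule is not admissible. Now assume that $\K$ does not accept $n$ and that $\vdash s:\Phi_n(F)\lor t:B$. One disjunct is true in $\M_\varnothing$. By Lemma~\ref{l:ev}(iii), either $\Phi_n(F)$ or $B$ is a theorem. The former is excluded by Lemma~\ref{l:unif}, so the rule is admissible.
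\end{proof}

\begin{corollary}
For $\iJ$ and $\LP$ with the total constant specification, unifiability is $\Sigma^0_1$-complete, admissibility is $\Pi^0_1$-complete, and the admissible rules have no recursively enumerable basis.
\end{corollary}
\begin{proof}
Both logics are decidable, by Corollary~\ref{c:dec} and by~\cite{Mkr97}, respectively. Searching through all substitutions shows that the unifiable formulas and the non-admissible rules are recursively enumerable. Every rule that is derivable from admissible rules is admissible. So a recursively enumerable basis would make the set of admissible rules recursively enumerable, which contradicts its $\Pi^0_1$-hardness.
\end{proof}

\begin{remark}
Internalizing Visser's rules, in the manner of $\iLP$, does not restore decidability. Suppose that we add unary operations $\varphi$ on terms, with axioms $t:A\to\varphi(t):B$ for all $(A,B)$ in a substitution-closed set $P_\varphi$. Suppose further that each such $A\to B$ is an instance of a classical tautology, as is the case for Visser's rules. We set
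\[
E_X(\varphi(t)):=X(\varphi(t))\cup\{B\mid (A,B)\in P_\varphi\text{ for some }A\in E_X(t)\}.
\]
Then the inductions in Lemma~\ref{l:ev} go through, and the new axioms are true in every $\M_X$. The rest of the proof of Theorem~\ref{t:main} is unchanged. Axioms $t:A\lor(t:A\to\bot)$ may be included in the base.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{t:main} uses both uniform internalization and the operation $\bang$. It leaves open whether admissibility is decidable for the empty constant specification, or for justification logics without $\bang$.
\end{remark}

\end{document}
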